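\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}

\title{A Short Proof of the Accounting Identity\\ for Algorithmic Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Elzayn and Goldin proved that, for a globally calibrated score, miscalibration within groups and imbalance across groups add up to an explicit budget. When the outcome is binary, the budget is proportional to mean-squared error. We give a short, self-contained proof of both the binary and the general form of their identity. Up to sign, each kind of unfairness is a group gap in the same variable, the prediction error. Adding the two gives a formula that holds for every score. Calibration allows one term of this formula to be replaced by any bounded function of the score, and the two forms of the identity are two choices of that function.
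\end{abstract}

\section{Introduction}

A risk score for a binary outcome cannot be calibrated within groups and balanced across them unless it predicts perfectly or the groups have the same base rate \citep{kleinberg}. \citet{eg} sharpened this impossibility into an equation. Let $Y$ be a binary outcome, $G$ a binary group label, and $Z$ a globally calibrated score. Their aggregate measures of imbalance, $\delta_B$, and of miscalibration, $\delta_C$, satisfy
\[
\delta_B+\delta_C=\E[(Y-Z)^2]\,\big(\Prob(G=1\mid Y=1)-\Prob(G=1\mid Y=0)\big).
\]
They also proved a version for real-valued outcomes, whose right-hand side is a covariance.

Their proof first rewrites $\delta_B$ and $\delta_C$ as expected conditional covariances. Four applications of the law of total covariance then give the general version. The binary version takes a fifth application, a formula for the covariance of two functions of a binary variable, a formula for the slope of $\E[Z\mid Y]$, and a separate lemma showing that mean-squared error equals $\Var(Y)-\Var(Z)$.

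This note replaces that chain with two observations about the prediction error $Y-Z$.
\begin{itemize}[nosep]
\item Miscalibration is the group gap in the error at a fixed score, and imbalance is minus the group gap in the error at a fixed outcome. When the two are added, the individual's group label cancels.
\item For a binary outcome, group prevalence is an affine function of the outcome. That function can be evaluated \emph{at the score}, and its values at $Y$ and at $Z$ differ by a constant times $Y-Z$. This supplies the second factor of the squared error.
\end{itemize}
The resulting proof uses no decomposition of a variance or covariance, and it adds no hypothesis to the original statements.

\subsection*{Related Work}

The definitions in Section~\ref{sec:setting} and the statements of Propositions~\ref{prop:binary} and~\ref{prop:general} are those of \citet{eg}, where the two propositions carry the same numbers. Theirs is the only earlier proof we know of. The two proofs start from the same elementary fact, that a variance-weighted difference of group means is a covariance with the group indicator. This fact underlies their Lemma~1 and is familiar from the interpretation of regression coefficients \citep{angrist}; we rederive it in \eqref{eq:twopoint}. They apply it once to $Y$ and once to $Z$, whereas we apply it both times to $Y-Z$.

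It is also standard to read calibration as saying that the error is orthogonal to functions of the score \citep[e.g.,][]{kakade}, and to measure group miscalibration by testing the error against group indicators \citep{hebert}. Our contribution is the cancellation in Lemma~\ref{lem:error} and the substitution that turns it into the binary identity.

Several other results are close in subject. \citet{chouldechova} derives an impossibility for classifiers from an identity among error rates, predictive value, and prevalence. \citet{liu} bound the imbalance of the Bayes score from below by a noise level times the variation in base rates, a product resembling the budget above. \citet{hertweck} give information-theoretic decompositions of the two kinds of unfairness that have terms in common. \citet{smola} give a short proof of the theorem of \citet{kleinberg} using a different identity, which expresses the overall group gap in scores through class-conditional gaps and base rates.

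Section~\ref{sec:setting} fixes notation. Sections~\ref{sec:binary} and~\ref{sec:general} treat binary and real-valued outcomes, and Section~\ref{sec:limits} notes what the argument leaves unchanged. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Setting and Definitions}\label{sec:setting}

\subsection{Setting}

Let $G\in\{0,1\}$, and let the outcome $Y$ and the score $Z$ be real random variables with finite second moments. Write $\MSE(Z)=\E[(Y-Z)^2]$, and denote the prevalence of group~1 at a given outcome and at a given score by
\[
\pi(y)=\Prob(G=1\mid Y=y),\qquad \rho(z)=\Prob(G=1\mid Z=z).
\]
The score is \emph{globally calibrated} if $\E[Y\mid Z]=Z$. All functions are measurable, and statements about random variables are meant almost surely.

\subsection{Fairness Metrics}

\subsubsection*{Miscalibration Within Groups}
The group gap in outcomes at score $z$, and its aggregate, are
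\[
\delta_C(z)=\E[Y\mid Z=z,G=1]-\E[Y\mid Z=z,G=0],\qquad
\delta_C=\E\big[\Var(G\mid Z)\,\delta_C(Z)\big].
\]

\subsubsection*{Imbalance Across Groups}
The group gap in scores at outcome $y$, and its aggregate, are
\[
\delta_B(y)=\E[Z\mid Y=y,G=1]-\E[Z\mid Y=y,G=0],\qquad
\delta_B=\E\big[\Var(G\mid Y)\,\delta_B(Y)\big].
\]

For discrete variables these aggregates are the weighted sums $\sum_z\delta_C(z)\,\omega_Z(z)$ and $\sum_y\delta_B(y)\,\omega_Y(y)$ of \citet{eg}, with
\[
\omega_Z(z)=\Var(G\mid Z=z)\,\Prob(Z=z),\qquad
\omega_Y(y)=\Var(G\mid Y=y)\,\Prob(Y=y).
\]
For variables with densities they are the corresponding integrals. A score or outcome level at which only one group is present has weight zero and contributes nothing.

\section{The Accounting Identity}\label{sec:binary}

Everything follows from one expression for total unfairness in terms of the prediction error.

\begin{lemma}\label{lem:error}
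Every score, calibrated or not, satisfies
\begin{equation}\label{eq:error}
\delta_B+\delta_C=\E\big[(Y-Z)\big(\pi(Y)-\rho(Z)\big)\big].
\end{equation}
If $Z$ is globally calibrated, then $\rho(Z)$ may be replaced in \eqref{eq:error} by any bounded function of~$Z$.
\end{lemma}

The lemma comes from splitting $\pi(Y)-\rho(Z)$ into $\pi(Y)-G$ and $G-\rho(Z)$. Multiplied by the error and averaged, the first piece gives $\delta_B$ and the second gives $\delta_C$. For binary $Y$, extend $\pi$ from $\{0,1\}$ to $[0,1]$ along a straight line. Replacing $\rho(Z)$ by $\pi(Z)$ then gives the main theorem.

\begin{prop}[Elzayn and Goldin]\label{prop:binary}
For a binary outcome $Y\in\{0,1\}$, every globally calibrated score satisfies
\[
\delta_B+\delta_C=\MSE(Z)\,\big(\Prob(G=1\mid Y=1)-\Prob(G=1\mid Y=0)\big).
\]
\end{prop}

This derivation makes two things visible. First, it explains why accuracy enters as a \emph{squared} error. One factor of $Y-Z$ is there because both fairness metrics are gaps in the error. The other is there because every function on two points is affine, which is the only use of the assumption that $Y$ is binary.

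Second, it shows what global calibration contributes. For binary $Y$ and an arbitrary score in $[0,1]$, equation \eqref{eq:error} says that the two sides of Proposition~\ref{prop:binary} differ by exactly $\E[(Y-Z)(\pi(Z)-\rho(Z))]$. Since $\pi(Z)$ and $\rho(Z)$ lie in $[0,1]$, conditioning on $Z$ bounds this discrepancy in absolute value by the expected calibration error $\E\big|\E[Y\mid Z]-Z\big|$.

\section{Non-Binary Outcomes}\label{sec:general}

Replacing $\rho(Z)$ by the constant $\E[G]$ instead gives the general form of the identity.

\begin{prop}[Elzayn and Goldin]\label{prop:general}
For a real-valued outcome $Y$, every globally calibrated score satisfies
\[
\delta_B+\delta_C=\Cov\big(\E[G\mid Y],\;Y-\E[Z\mid Y]\big).
\]
\end{prop}

\subsection{A Condition for Impossibility}

The substitution used for binary outcomes remains informative when $\pi$ is not affine.

\begin{prop}\label{prop:monotone}
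Let $Z$ be globally calibrated, and let $Y$ and $Z$ take values in an interval $I$. Suppose that $\E[G\mid Y]=\pi(Y)$ for a strictly monotone function $\pi\colon I\to[0,1]$. Then $\delta_B+\delta_C=0$ if and only if $\MSE(Z)=0$.
\end{prop}

Proposition~5 of \citet{eg} obtains an impossibility when $\pi$ is weakly monotone and $y\mapsto\E[Z\mid Y=y]$ is 1-Lipschitz. Proposition~\ref{prop:monotone} shows that under strict monotonicity the Lipschitz condition on the score is unnecessary. Weak monotonicity alone is not enough, as the example in their Section~5.1 shows: there $\pi$ is a step function, and an imperfect score has $\delta_B=\delta_C=0$.

\section{Limitations}\label{sec:limits}

The shorter proof does not change what the identity measures. The quantities $\delta_B$ and $\delta_C$ are signed averages, so their sum can be small while individual gaps are large. As in the original, we consider two groups and work with population quantities; estimation from a sample is not addressed.

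\begin{thebibliography}{9}

\bibitem[Angrist(1998)]{angrist}
J.~D. Angrist. Estimating the labor market impact of voluntary military service using Social Security data on military applicants. \emph{Econometrica}, 66(2):249--288, 1998.

\bibitem[Chouldechova(2017)]{chouldechova}
A.~Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. \emph{Big Data}, 5(2):153--163, 2017.

\bibitem[Elzayn and Goldin(2026)]{eg}
H.~Elzayn and J.~Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Hertweck and R\"az(2022)]{hertweck}
C.~Hertweck and T.~R\"az. Gradual (in)compatibility of fairness criteria. In \emph{AAAI}, 2022. arXiv:2109.04399.

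\bibitem[Kakade and Foster(2004)]{kakade}
S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. In \emph{COLT}, 2004.

\bibitem[Kleinberg et~al.(2016)]{kleinberg}
J.~Kleinberg, S.~Mullainathan, and M.~Raghavan. Inherent trade-offs in the fair determination of risk scores. arXiv:1609.05807, 2016.

\bibitem[Liu et~al.(2019)]{liu}
L.~T. Liu, M.~Simchowitz, and M.~Hardt. The implicit fairness criterion of unconstrained learning. In \emph{ICML}, 2019. arXiv:1808.10013.

\bibitem[Matsui Smola and Smola(2026)]{smola}
D.~Matsui Smola and A.~Smola. The Pok\'emon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $R=Y-Z$. Under any distribution in which $G$ has mean $p$, the variable $G-p$ equals $1-p$ with probability $p$ and $-p$ with probability $1-p$. Hence
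\begin{equation}\label{eq:twopoint}
\E[R\,(G-p)]=p(1-p)\,\big(\E[R\mid G=1]-\E[R\mid G=0]\big),
\end{equation}
where $p(1-p)=\Var(G)$ and both sides are zero if $p\in\{0,1\}$.

Conditionally on $Z=z$, we have $p=\rho(z)$ and $R=Y-z$, so the gap on the right is $\delta_C(z)$. Conditionally on $Y=y$, we have $p=\pi(y)$ and $R=y-Z$, so the gap is $-\delta_B(y)$. Averaging over $z$ and over $y$ gives
\[
\delta_C=\E\big[R\,(G-\rho(Z))\big],\qquad
\delta_B=\E\big[R\,(\pi(Y)-G)\big].
\]
Their sum is \eqref{eq:error}. Global calibration says that $\E[R\mid Z]=0$, so $\E[R\,h(Z)]=0=\E[R\,\rho(Z)]$ for every bounded $h$. This is the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Replace $\rho(Z)$ in \eqref{eq:error} by the constant $\E[G]=\E[\pi(Y)]$, and condition on $Y$:
\[
\delta_B+\delta_C
=\E\big[\big(Y-\E[Z\mid Y]\big)\big(\pi(Y)-\E[\pi(Y)]\big)\big]
=\Cov\big(\pi(Y),\,Y-\E[Z\mid Y]\big).\qedhere
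\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Put $\pi(t)=\pi(0)+t\,(\pi(1)-\pi(0))$ for $t\in[0,1]$. Since $Z=\E[Y\mid Z]$ lies in $[0,1]$, we may replace $\rho(Z)$ in \eqref{eq:error} by $\pi(Z)$:
\[
\delta_B+\delta_C
=\E\big[(Y-Z)\big(\pi(Y)-\pi(Z)\big)\big]
=\E\big[(Y-Z)^2\big]\,\big(\pi(1)-\pi(0)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Replacing $\rho(Z)$ by $\pi(Z)$ shows that $\delta_B+\delta_C$ is the expectation of $(Y-Z)(\pi(Y)-\pi(Z))$. By strict monotonicity, this product never changes sign and vanishes exactly when $Y=Z$. Its expectation is therefore zero if and only if $Y=Z$ almost surely.
\end{proof}

\end{document}
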